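# Regulating Competition in Age of Information with a Neutral Queue: The Optimal Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms that share a delivery network over-sample to keep their own information fresh, and under the standard preemptive queue the price of anarchy (PoA) is infinite. We ask what the operator can achieve in a single round with a *neutral* queue, which measures the total load but knows neither the packets' owners, nor the number of platforms, nor their costs. We answer this for Poisson sampling and one exponential server, comparing pure finite-cost equilibria with the best cooperative choice of rates and neutral queue. The infimum of the PoA over all neutral queues is exactly $\psi\approx1.4656$, the real root of $x^3=x^2+1$, for linear sampling costs. It is exactly the golden ratio for convex nondecreasing costs. Both values are approached by serving the newest packet first, discarding nothing, and adding a common load-dependent delay. Among queues whose ages depend continuously on the rates, a continuous nonnegative congestion price cannot lower either constant. In the same class, the optimal PoA for at least $N$ platforms with linear costs is $1+\Theta(N^{-1/2})$. Finally, when every platform hides a linear cost, with finitely many types and any joint distribution, the delay mechanism keeps the expected social cost within a factor $3/2+\varepsilon$ of the full-information optimum.

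## I. Introduction

A navigation or news service is useful only while its information is current. Such platforms buy samples from a crowd and send them through a network that they share with their rivals. Each extra sample refreshes one platform and obstructs the others.

Freshness is measured by the age of information (AoI), the time since the newest delivered sample was generated [2]. For one source and exponential service, it is optimal to serve the newest packet preemptively [3]. Shared queues are analyzed in [4], [5], and Yates and Kaul [4] observed that discarding preempted packets may encourage excessive loads. Strategic sources have also been studied in random access [6], [7] and in paid data acquisition [8].

Hao and Duan [1] added sampling costs to the shared preemptive queue and proved that its PoA is infinite. Because usage charges are hard to impose, they proposed trigger punishments in a repeated game, which need neither money nor the identity of a deviator. Their cooperation profiles depend on the costs and the discount factor. With one platform hiding its cost, they obtain the ratio $n/(n-1)$ for $n$ sufficiently patient platforms with equal mean costs. This leaves the central question open. Without money and without telling platforms apart, can the loss be bounded for *all* costs, and what is the best bound?

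We answer it by designing the queue. This approach follows Shenker [9] and the theory of coordination mechanisms [10]. Penalizing everyone according to an aggregate is due to Holmström [11] and Segerson [12]. The closest queueing design is that of Gai, Liu and Krishnamachari [13], who drop packets as a function of the total rate for a throughput–delay objective. Our upper bounds use the local smoothness method of Roughgarden and Schoppmann [14]. Dynamic mechanisms without money, such as [15], instead rely on identified agents, known distributions and patience. We know of no earlier work that determines the best PoA over neutral queues for AoI.

The contributions are the following. All concern Poisson sampling, one exponential server, and the neutral benchmark of Section II.

- *The optimal price of anarchy.* The infimum over all neutral queues is $\psi$ for linear costs and $\varphi=(1+\sqrt5)/2$ for convex costs (Theorems III.4 and III.5). The upper bounds hold for every equilibrium, and the lower bounds hold even for the best one.
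- *Prices and large markets.* For continuous queues, both lower bounds survive any continuous nonnegative load-dependent price, even when payments are not counted as a loss. With linear costs and at least $N$ platforms, the optimal PoA in this class lies between $1+(5N)^{-1/2}$ and $1+N^{-1/2}$ (Theorems III.4 and III.6).
- *Hidden costs at every platform.* For linear costs and arbitrarily correlated finite types, the Bayesian PoA of our mechanism is at most $3/2+\varepsilon$. The operator needs no prior (Theorem IV.2).
- *The limit of repetition.* Under the queue of [1], pure subgame-perfect equilibria with bounded rates have unbounded worst-case loss at every fixed discount factor (Proposition II.4).

## II. System Model and Preliminary Results

There are $n\ge1$ platforms. Platform $i$ samples according to an independent Poisson process of a chosen rate $\lambda_i>0$, and the load is $\Lambda=\sum_i\lambda_i$. Transmission times are exponential, and we take their mean as the unit of time. Thus the packet in service, if any, finishes at each tick of a rate-one Poisson clock. Platform $i$ minimizes

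$$\pi_i=\Delta_i+C_i(\lambda_i),\tag{1}$$

where $\Delta_i$ is the upper limit of its expected time-average age. The system starts empty, with zero ages. Costs are *linear* if $C_i(\lambda)=c_i\lambda$ with $c_i>0$, as in [1]. They are *convex* if each $C_i:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. The social cost is $\sum_i\pi_i$.

### A. Neutral Queues

**Definition II.1.** A *neutral queue* decides which packet to serve, when to idle, which packets to discard, and when to release transmitted packets. It may use $\Lambda$, past arrival and completion times, and its own randomness. It may not use the owners of packets.

As in [1], a round is long enough for time averages to settle, so the operator can measure $\Lambda$. The owners are independent labels with probabilities $\lambda_i/\Lambda$, and they are independent of everything a neutral queue $Q$ does. Hence $\Delta_i=\Delta^Q(\lambda_i,\Lambda)$ for a single function $\Delta^Q$ with values in $(0,\infty]$. We call $Q$ *continuous* if this function is continuous. The queue of [1], which discards preempted packets, has $\Delta^Q=(1+\Lambda)/\lambda$.

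The *stack* is the queue that always serves the newest untransmitted packet, discards nothing, and releases packets immediately. For $0<\lambda\le\Lambda$, define $z,w>0$ and $F$ by

$$zw=\lambda,\qquad w-z=\Lambda-1,\qquad F(\lambda,\Lambda)=\frac{1+w}{\lambda}=\frac1\lambda+\frac1z=\frac\Lambda\lambda+\frac1w.\tag{2}$$

Since $\lambda\le\Lambda$, we have $z\le1$ and $w\le\Lambda$. Therefore

$$\max\Big\{\frac1\lambda+1,\ \frac\Lambda\lambda+\frac1\Lambda\Big\}\le F(\lambda,\Lambda)\le\frac{1+\Lambda}{\lambda}.\tag{3}$$

**Lemma II.2.** Every neutral queue has $\Delta^Q\ge F$, and the stack attains equality. Moreover, $F(\theta\Lambda,\Lambda)$ is convex in $\theta$ and decreasing in $\Lambda$.

**Lemma II.3.** For every neutral queue and $0<\theta\le1$,

$$\Delta^Q(\Lambda,\Lambda)\le\Delta^Q(\theta\Lambda,\Lambda)\le\frac{2-\theta}{\theta}\,\Delta^Q(\Lambda,\Lambda).\tag{4}$$

Appendices A and B prove these lemmas.

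### B. Equilibrium and Price of Anarchy

A *market* consists of $n$ and the cost functions. Let $\mathrm{OPT}$ be the infimum of its social cost over all rates and all neutral queues. It is no larger than the social optimum of [1], so our upper bounds also hold against that benchmark. Schedulers that identify sources are outside the benchmark.

Given any rates, put $s=\max\{1,\Lambda\}$ and $x_i=\lambda_i/s$. Then $s\ge1$ and $\sum_ix_i\le1$. By Lemma II.2 and (3), the social cost is at least

$$V(x,s)=\sum_i\Big[\frac1{x_i}+\frac1s+C_i(sx_i)\Big],\qquad\text{where}\quad\sum_i\frac1{x_i}\ge n^2.\tag{5}$$

In particular, $\mathrm{OPT}\ge\inf V\ge n^2$.

Under *incomplete information*, each platform privately observes a type from a finite set, and the type determines its cost function. The platforms know the joint distribution of types, which is arbitrary. A strategy assigns a rate to each type. *Complete information* is the case of one type per platform.

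An *equilibrium* always means a pure (Bayesian) Nash equilibrium with finite costs. Under complete information, $\mathrm{PoA}^{\rm lin}_N(Q)$ is the supremum of the ratio of social cost to $\mathrm{OPT}$, over all equilibria of all linear markets with $n\ge N$. It is infinite if some such market has no equilibrium. We define $\mathrm{PoA}^{\rm cvx}_N(Q)$ likewise, and omit the subscript when $N=1$.

### C. Repetition under the Standard Queue

**Proposition II.4.** Let two platforms with linear costs $c_1=c\le1$ and $c_2=1$ play the game of [1] repeatedly, with observed rates and discount factor $\delta\in(0,1)$. Consider any pure subgame-perfect equilibrium whose rates are bounded over all histories. Its normalized discounted social cost is at least $\gamma_\delta c^{-1/6}$, where $\gamma_\delta>0$ depends only on $\delta$. Yet the rates $(1,1)$ have social cost at most $8$.

Appendix C gives the proof. The bound on the rates may depend on the equilibrium, so the proposition covers trigger equilibria. This is why we change the queue.

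## III. Delay Mechanism under Complete Information

### A. The Mechanism and Its Equilibria

**Definition III.1.** Let $1<\kappa\le5/2$, $0<\varepsilon\le1/2$ and $\kappa_0=(1-\varepsilon)\kappa$. The *delayed stack* $Q_{\kappa,\varepsilon}$ runs the stack and holds every transmitted packet for the time

$$h(\Lambda)=\frac{\big((\Lambda-\kappa_0)^+\big)^2}{\kappa-\Lambda}\quad(\Lambda<\kappa),\qquad h(\Lambda)=\infty\quad(\Lambda\ge\kappa).\tag{6}$$

This queue is neutral and continuous, with age $F+h$. The slope $h'$ acts as a common price per sample, while the delay $h$ itself contributes little to the social cost. We write $b=1/(\kappa-1)$ throughout.

The following lemma controls how a platform values its own rate. Fix the others' load $L=\Lambda-\lambda$, and let $m=-\frac{d}{d\lambda}F(\lambda,\lambda+L)$.

**Lemma III.2.** The function $\lambda\mapsto F(\lambda,\lambda+L)$ is strictly convex, and

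$$\frac1{\lambda^2}\le m\le\frac{1+\Lambda}{\lambda^2}.\tag{7}$$

If $\Lambda\le\kappa$, its tangent line $\tau$ at $\lambda$ satisfies

$$\tau(y):=F(\lambda,\Lambda)-m\,(y-\lambda)\le\frac\kappa y+b\qquad\text{for all }y>0.\tag{8}$$

The proof is in Appendix D. The next result allows incomplete information, so that Section IV can use it too.

**Proposition III.3.** Under $Q_{\kappa,\varepsilon}$, with convex costs and finitely many types, an equilibrium exists. Let the shares $\theta_i>0$ depend only on platform $i$'s type, with $\sum_i\theta_i\le1$ almost surely. Put $y_i=\kappa_0\theta_i$, and let $\tau_i$ be platform $i$'s tangent at the equilibrium rates. Then every equilibrium satisfies

$$\mathbb E\sum_i\pi_i\le\mathbb E\sum_i\big[\tau_i(y_i)+C_i(y_i)\big]+\varepsilon n^2,\tag{9}$$

and consequently

$$\mathbb E\sum_i\pi_i\le\frac1{1-\varepsilon}\,\mathbb E\sum_i\Big[\frac1{\theta_i}+b+C_i(\kappa\theta_i)\Big]+\varepsilon n^2.\tag{10}$$

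*Proof.* Existence is shown in Appendix E. In equilibrium, $\Lambda<\kappa$ at each of the finitely many type profiles that occur. A type $t_i$ cannot gain by moving its rate slightly towards $y_i$. By convexity of $C_i$,

$$0\le\mathbb E\big[(h'(\Lambda)-m_i)(y_i-\lambda_i)\mid t_i\big]+C_i(y_i)-C_i(\lambda_i).$$

Add this to platform $i$'s cost, take expectations and sum over $i$. We obtain

$$\mathbb E\sum_i\pi_i\le\mathbb E\sum_i\big[\tau_i(y_i)+C_i(y_i)\big]+\mathbb E\Big[nh(\Lambda)+h'(\Lambda)\Big(\sum_iy_i-\Lambda\Big)\Big].$$

The last bracket vanishes if $\Lambda\le\kappa_0$. Otherwise put $v=\Lambda-\kappa_0<\varepsilon\kappa$ and $r=v/(\kappa-\Lambda)$. Then $h=vr$, $h'=2r+r^2$ and $\sum_iy_i-\Lambda\le-v$. The bracket is thus at most

$$v(nr-r^2)\le vn^2/4\le\varepsilon n^2.$$

This proves (9). Inequality (10) follows from (8) and the monotonicity of $C_i$. ∎

### B. Efficiency of the Delayed Stack

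**Theorem III.4.** For $0<\varepsilon\le1/2$, the delayed stack satisfies:

- (a) $\mathrm{PoA}^{\rm lin}\le\psi+5\varepsilon$ if $\kappa=\psi^2$;
- (b) $\mathrm{PoA}^{\rm cvx}\le\varphi+5\varepsilon$ if $\kappa=\varphi$;
- (c) $\mathrm{PoA}_N^{\rm lin}\le1+N^{-1/2}+5\varepsilon$ if $\kappa=1+N^{-1/2}$.

*Proof.* Let $\rho$ be $\psi$, $\varphi$ and $1+N^{-1/2}$ in the three cases. Since $\rho\le2$, we have $\rho/(1-\varepsilon)+\varepsilon\le\rho+5\varepsilon$.

First take $n=1$ in (a) or (b). In both cases $\rho=1+1/\kappa$. A lone platform has $F=1+1/\lambda$, and it can replace any benchmark rate $\lambda$ by $\min\{\lambda,\kappa_0\}$. This incurs no delay and no extra sampling cost. It multiplies the age by at most $1+1/\kappa_0\le\rho/(1-\varepsilon)$, which proves the claim.

In the remaining cases, fix any $(x,s)$ as in (5). It suffices to bound the equilibrium cost by $\rho V(x,s)/(1-\varepsilon)+\varepsilon n^2$. By (10), this follows if we find shares with

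$$\sum_i\Big[\frac1{\theta_i}+b+C_i(\kappa\theta_i)\Big]\le\rho V(x,s).\tag{11}$$

We will use the inequality $nb\le(b/n)\sum_i1/x_i$, which comes from (5).

(a) Here $n\ge2$ and $b<0.872$. Take $\theta_i=x_i\min\{1,s/\psi\}$, so that $c_i\kappa\theta_i\le\psi c_isx_i$. If $s\le\psi$, then $1/\theta_i\le\psi/x_i$ and $b<1\le\psi/s$. If $s>\psi$, then

$$\sum_i\Big(\frac1{\theta_i}+b\Big)\le\Big(1+\frac b2\Big)\sum_i\frac1{x_i}\le\psi\sum_i\frac1{x_i}.$$

Either way, (11) holds.

(b) Here $n\ge2$ and $b=\varphi$. Take $\theta_i=x_i\min\{1,s/\varphi\}$, so that $C_i(\kappa\theta_i)\le C_i(sx_i)$. If $s\le\varphi$, then $(1-1/s)(1/x_i-1)\ge0$ gives

$$\frac1{\theta_i}+b=\varphi\Big(\frac1{sx_i}+1\Big)\le\varphi\Big(\frac1{x_i}+\frac1s\Big).$$

If $s>\varphi$ and $n\ge3$, then $1+b/n<\varphi$ gives (11). For $s>\varphi$ and $n=2$, Appendix F derives the required bound directly from (9).

(c) Take $\theta_i=x_i$. Since $b=\sqrt N$ and $n\ge N$, we have $1+b/n\le\kappa=\rho$. Also $c_i\kappa x_i\le\rho c_isx_i$, so (11) holds. ∎

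### C. No Neutral Queue Does Better

**Theorem III.5.** Every neutral queue has $\mathrm{PoA}^{\rm lin}\ge\psi$ and $\mathrm{PoA}^{\rm cvx}\ge\varphi$. These bounds hold even if the best equilibrium of each market is selected. Hence

$$\inf_Q\mathrm{PoA}^{\rm lin}(Q)=\psi,\qquad\inf_Q\mathrm{PoA}^{\rm cvx}(Q)=\varphi.$$

The obstruction is a newcomer with very expensive samples. It adds almost no load, so a neutral queue cannot protect it without restraining the incumbents even when it is absent.

*Proof.* Suppose that every market has an equilibrium of social cost at most $\rho\,\mathrm{OPT}$. Put $\bar L=\rho^2$ in the linear case and $\bar L=\rho$ in the convex case.

*Step 1: the newcomer.* Take a fixed number of incumbents with a common linear cost $c\le1$. Add a newcomer with cost $D^2\lambda$ in the linear case, or $D^3(\lambda-1/D)^+$ in the convex case, and let $D\to\infty$.

Give the newcomer the rate $1/D$ and each incumbent the rate $D^{-1/2}$. By (3), this shows that $\mathrm{OPT}\le(2+o(1))D$ in the linear case and $\mathrm{OPT}\le(1+o(1))D$ in the convex case.

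In the assumed equilibrium, let $\eta$ be the newcomer's rate and $L$ the incumbents' load. The newcomer's age is at least $L/\eta$, and its sampling cost is $O(D)$. In the linear case, $\eta=O(1/D)$ and its total cost is at least $2D\sqrt L$. In the convex case, $\eta\le(1+o(1))/D$ and its age is at least $(1-o(1))DL$. In both cases,

$$\eta\to0,\qquad L\le\bar L+o(1).\tag{12}$$

*Step 2: one incumbent.* Let $\alpha=\inf_\Lambda\Delta^Q(\Lambda,\Lambda)$. A lone platform with linear cost $c$ has $\mathrm{OPT}=1+2\sqrt c$. Letting $c\to0$ gives $\alpha\le\rho$.

Fix $\xi>0$. Choose $\Lambda_0$ with $\Delta^Q(\Lambda_0,\Lambda_0)\le\alpha+\xi$, and then $c\le1$ with $c\Lambda_0\le\xi$. Apply Step 1 with one incumbent. For large $D$, the incumbent can deviate to the rate $\Lambda_0-\eta$. By (4), this costs it at most $\alpha+2\xi+o(1)$. By (3), its equilibrium cost is at least $1+1/L$. Using (12) and letting $\xi\to0$, we get

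$$1+1/\bar L\le\alpha\le\rho.\tag{13}$$

Thus $\rho^3\ge\rho^2+1$ for linear costs, and $\rho^2\ge\rho+1$ for convex costs. The two equalities now follow from Theorem III.4. ∎

Inequality (13) also explains the infinite PoA found in [1]. *Every* neutral queue that lets a lone platform approach the smallest possible age, so that $\alpha=1$, has infinite PoA.

### D. Congestion Prices and Large Markets

Now let the operator also charge $q(\Lambda)\in[0,\infty]$ per sample. Platform $i$ minimizes $\pi_i+\lambda_iq(\Lambda)$, and payments are excluded from the social cost. Let $\psi_N>1$ be the solution of

$$(x-1)(x^3-1)=1/N.$$

Then $\psi_1=\psi$. Since $x^2+x+1<5$ on $[1,\psi]$, we have $\psi_N\ge1+(5N)^{-1/2}$.

**Theorem III.6.** For every continuous neutral queue and every continuous price $q\ge0$, we have $\mathrm{PoA}^{\rm lin}_N\ge\psi_N$ for all $N\ge1$, and $\mathrm{PoA}^{\rm cvx}\ge\varphi$.

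*Proof.* Let $\rho<\infty$ be the PoA in question, with $N=1$ in the convex case, and define $\bar L$ as before. Let $A$ be the market of $N$ incumbents with a common linear cost $c\le1$. We claim that $A$ has an equilibrium with load at most $\bar L$.

Take any equilibrium of $A$, with load $\Lambda_A$. We may assume $\Lambda_A>\bar L$. Both $q(\Lambda_A)$ and $\Delta^Q(\Lambda_A,\Lambda_A)$ are finite.

Add the newcomer and choose an equilibrium for each $D$. Step 1 used only the bound on social cost, so (12) still holds. For large $D$, each incumbent can therefore raise the total load to $\Lambda_A$, and its share is then bounded away from zero. By (4), its equilibrium cost, including payments, is bounded uniformly in $D$. Its age is at least $1/\lambda_i$, so its rate is bounded away from zero.

Along a subsequence, the incumbents' rates converge to a positive vector of load at most $\bar L$. By continuity, its costs are finite and every no-deviation inequality passes to the limit. It is an equilibrium of $A$, as claimed.

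By Lemma II.2, the total age at this equilibrium is at least $NF(\bar L/N,\bar L)$. The rates $c^{-1/2}$ and (3) give $\mathrm{OPT}\le N^2+2N\sqrt c$. Letting $c\to0$ yields

$$N\rho\ge F(\bar L/N,\bar L).\tag{14}$$

In the convex case this reads $\rho\ge1+1/\rho$.

In the linear case, the right side of (14) decreases in $\rho$. At $\rho=\psi_N$, the equations (2) are solved by $w=\psi_N^3-1$ and $z=\psi_N^2(\psi_N-1)$. Then $F=N\psi_N$, so (14) holds with equality. Hence $\rho\ge\psi_N$. ∎

Together with Theorem III.4(c), this gives the rate $1+\Theta(N^{-1/2})$ for continuous queues and linear costs, with or without prices.

## IV. Delay Mechanism under Incomplete Information

We now let every platform hide a linear cost, and compare the expected equilibrium cost with $\mathbb E[\mathrm{OPT}]$. The benchmark planner thus sees all realized costs. The queue is unchanged.

The shares in (10) may now depend only on a platform's own type, so we restrict each to at most $1/n$. Define

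$$g(c)=\min_{0<\theta\le1/n}\Big(\frac1\theta+c\theta\Big)=\begin{cases}n+c/n,&c\le n^2,\\2\sqrt c,&c\ge n^2.\end{cases}$$

**Lemma IV.1.** Suppose that $\rho,\sigma>0$, $0<\gamma\le\rho^2$ and $\beta\ge0$ satisfy

$$1+\beta\le\rho\sigma(2-\sigma),\qquad\beta+\rho\sigma^2\le2\sigma\sqrt{\rho^2-\gamma}.\tag{15}$$

Then, for all $d_i,x_i>0$ with $\sum_ix_i\le1$,

$$\sum_i\big[g(\gamma d_i)+\beta n\big]\le\rho\sum_i\Big(\frac1{x_i}+d_ix_i\Big).$$

Appendix G contains the proof.

**Theorem IV.2.** Let costs be linear, with finitely many types and any joint distribution. Let $0<\varepsilon\le1/2$.

- (a) If $\kappa=\psi^2$, every equilibrium of $Q_{\kappa,\varepsilon}$ has expected social cost at most $(3/2+5\varepsilon)\,\mathbb E[\mathrm{OPT}]$.
- (b) If $\kappa=1+N^{-1/2}$ and $n\ge N$, the factor is at most $1.08\,(1+N^{-1/2})+6\varepsilon$.

*Proof.* In (10), choose each $\theta_i$ to attain $g(\kappa c_i)$. It then suffices to compare

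$$W=\sum_i[g(\kappa c_i)+b]$$

with $V(x,s)$, for every cost realization and every $(x,s)$. The following parameters satisfy (15).

| $\rho$ | $\gamma$ | $\beta$ | $\sigma$ | First inequality | Second inequality |
|---|---|---|---|---|---|
| 1.5 | 2.148 | 0 | 0.425 | $1\le1.004\ldots$ | $0.2709\ldots\le0.2714\ldots$ |
| 1.5 | 1.432 | 0.436 | 0.8 | $1.436\le1.44$ | $1.396\le1.447\ldots$ |
| 1.08 | 1 | 0 | 0.74 | $1\le1.006\ldots$ | $0.591\ldots\le0.603\ldots$ |

(a) The case $n=1$ follows type by type from Theorem III.4(a). Let $n\ge2$, and note that $\kappa<2.148$ and $b<0.872$. If $s\le3/2$, use the first row with $d_i=c_i$, together with $b<3/(2s)$. If $s>3/2$, use the second row with $d_i=3c_i/2\le sc_i$, together with $b\le0.436n$. Both cases give $W\le\frac32V(x,s)$.

(b) For $\theta\le1/n$ we have $b=\sqrt N\le(\kappa-1)/\theta$. Hence $g(\kappa c)+b\le\kappa g(c)$. The third row with $d_i=c_i$ gives $W\le1.08\,\kappa V(x,s)$.

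Both claims now follow from (10), since $\mathrm{OPT}\ge n^2$ and $1/(1-\varepsilon)\le1+2\varepsilon$. ∎

Complete information is a special case. The optimal Bayesian PoA for linear costs therefore lies between $\psi=1.4655\ldots$ and $1.5$, so hidden costs worsen the optimal guarantee by less than $2.4\%$.

## V. Conclusion

For Poisson sampling and an exponential server, a neutral queue can reduce the PoA of AoI competition from infinity to arbitrarily near $\psi$ for linear costs and $\varphi$ for convex costs, and no further. It needs no payments, repetition or knowledge of costs. The mechanism does rely on accurate measurement of the total load, and on rates that stay constant within a round. We have not determined the exact Bayesian constant in $[\psi,3/2]$, or the leading constant of the $N^{-1/2}$ term.

## Appendix A: Proof of Lemma II.2

We couple the service completions, in the spirit of [3]. Put $\theta=\lambda/\Lambda$. For $0<u<t$, let $M$ count the packets generated in $(t-u,t]$ and delivered by time $t$. The platform's age at time $t$ exceeds $u$ exactly when it owns none of them, up to a null event. This has probability $\mathbb E(1-\theta)^M$.

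By induction over the clock ticks, $M$ is at most the number of departures from a non-idling queue fed only with these packets. The stack attains this number, because it gives these packets priority over all older ones. The number is distributed as $M^*(u)$, the count of departures by time $u$ from an initially empty M/M/1 queue.

Letting $t\to\infty$ shows that

$$\Delta^Q\ge T_0:=\int_0^\infty\mathbb E(1-\theta)^{M^*(u)}\,du,$$

with equality for the stack. This integral is convex in $\theta$.

Mark each departure independently with probability $\theta$. Let $T_k$ be the mean time to the first marked departure, starting with $k$ packets. This agrees with $T_0$ above, and $T_k\le(1+1/\Lambda)/\theta$. Conditioning on the first event gives

$$\Lambda T_0=1+\Lambda T_1,\qquad(\Lambda+1)T_k=1+\Lambda T_{k+1}+(1-\theta)T_{k-1}\quad(k\ge1).$$

A marked departure occurs almost surely, so these equations have only one bounded solution.

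Put $r=(1-z)/\Lambda\in[0,1)$. By (2),

$$\Lambda(1-r)=w,\qquad r(\Lambda+1-\Lambda r)=\frac{(1-z)(1+w)}{\Lambda}=1-\theta.$$

So the bounded solution is $T_k=1/\theta+r^k/w$, and $T_0=F$.

Finally, (2) gives $\Lambda=w(1+w)/(w+\theta)$, which increases in $w$. Hence $F=1/\theta+1/w$ decreases in $\Lambda$ for fixed $\theta$. ∎

## Appendix B: Proof of Lemma II.3

The first inequality holds because a platform receives a subset of all deliveries.

For the second, condition on the unlabeled history up to time $T$. List the deliveries that are fresher than all earlier ones. Let their generation times be $s_1<\dots<s_k$ and their delivery times $d_1\le\dots\le d_k$. Put $s_0=d_0=0$ and $d_{k+1}=T$, and define $X_j=s_j-s_{j-1}$ and $Y_j=d_{j+1}-d_j$.

Let $a(t)$ be the age of the merged stream, and let $I=\int_0^Ta(t)\,dt$. We have $a(t)\ge t-s_{j-1}$ on $[s_{j-1},s_j)$ and $a(t)\ge t-d_j$ on $[d_j,d_{j+1})$. Hence

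$$\sum_jX_j^2\le2I,\qquad\sum_jY_j^2\le2I.$$

On $[d_j,d_{j+1})$, the platform's age is at most $t-s_l$, where $l\le j$ is the last listed packet it owns, or $0$ if it owns none. Averaged over the labels, this exceeds $a(t)$ by $\sum_{p=1}^j(1-\theta)^pX_{j-p+1}$. By Cauchy–Schwarz, the expected extra area is at most

$$\sum_{p\ge1}(1-\theta)^p\sum_{j\ge p}Y_jX_{j-p+1}\le\frac{2(1-\theta)}\theta I.$$

Take expectations, divide by $T$, and pass to the upper limit. ∎

## Appendix C: Proof of Proposition II.4

Platform $i$'s cost in one round is $1+(1+\lambda_j)/\lambda_i+c_i\lambda_i$, where $j\ne i$. Let $R_i<\infty$ be the supremum of its rates over all histories, and put $v_i=2\sqrt{c_i(1+R_j)}$.

By always sampling at rate $\sqrt{(1+R_j)/c_i}$, platform $i$ secures a normalized cost of at most $1+v_i$ after any history. Subgame perfection therefore gives $(1-\delta)c_iR_i\le v_i$. With $B=1+2/(1-\delta)$, it follows that

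$$1+R_2\le B\sqrt{1+R_1},\qquad1+R_1\le B\sqrt{(1+R_2)/c}.$$

Thus $1+R_2\le B^2c^{-1/3}$ and $v_1\le2Bc^{1/3}$.

On the equilibrium path, the discounted mean of $1/\lambda_1$ is at most $v_1$. Platform 2 pays at least $2\sqrt{\lambda_1}$ in each round. By Jensen's inequality, its normalized cost is at least $2v_1^{-1/2}\ge\sqrt{2/B}\,c^{-1/6}$. The rates $(1,1)$ have social cost $7+c\le8$. ∎

## Appendix D: Proof of Lemma III.2

Differentiating (2) with $L$ fixed gives $z'=(1-z)/(z+w)\ge0$ and $w'=z'+1>0$. Therefore

$$m=\frac1{\lambda^2}+\frac{1-z}{z^2(z+w)}=\frac{1+J}{\lambda^2},\qquad J=\frac{w^2(1-z)}{z+w}.$$

The first expression strictly decreases in $\lambda$, which gives strict convexity. Since $0\le J\le w\le\Lambda$, we obtain (7).

Put $a=\kappa-1\in(0,3/2]$. By the arithmetic–geometric mean inequality,

$$\tau(y)-\frac\kappa y=\frac{2+w+J}\lambda-\frac{(1+J)y}{\lambda^2}-\frac\kappa y\le\frac{w-a+\big(\sqrt{1+a}-\sqrt{1+J}\big)^2}{\lambda}.$$

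The square is at most $(a-J)^2/4$. Since $\lambda=zw$ and $b=1/a$, it suffices to prove

$$a(a-J)^2\le4S,\qquad S=zw-aw+a^2.\tag{16}$$

Let $u=w-z=\Lambda-1\le a$. Since $w^2\ge w^2-z^2$, we have $J\ge(1-z)u$.

*Case 1: $J>a$.* Put $d=w-a$. Then $0<J-a\le d\le z$ and $S=a(z-d)+zd\ge d^2$. As $a\le4$, (16) holds.

*Case 2: $J\le a$ and $u\le0$.* Here $z\ge w$, so $S\ge w^2-aw+a^2\ge3a^2/4$. Also $a(a-J)^2\le a^3\le3a^2$.

*Case 3: $J\le a$ and $0\le u\le a$.* We have $0\le a-J\le a-(1-z)u$ and $S=(z-a)(z+u)+a^2$. For fixed $z$, the expression

$$a\big(a-(1-z)u\big)^2-4\big[(z-a)(z+u)+a^2\big]$$

is convex in $u$. At $u=0$ it is at most $a^3-3a^2\le0$. At $u=a$ it equals $(a^3-4)z^2\le0$. So it is nonpositive on $[0,a]$, and (16) holds. ∎

## Appendix E: Existence in Proposition III.3

For $M\ge1$, replace $h$ by $h_M(\Lambda)=\int_0^\Lambda\min\{h',M\}$, where $h'=\infty$ on $[\kappa,\infty)$. Each type's cost is then finite and strictly convex in its own rate.

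Fix $U\ge\kappa$ with $(1+nU)/U^2<1$, and suppose that all other rates are at most $U$. By (7), a type's cost is increasing at $U$. It is decreasing below some $\ell_M>0$ that does not depend on the other rates. Best responses are therefore unique, continuous, and contained in $[\ell_M,U]$. Brouwer's theorem gives an equilibrium of the modified game.

Let $p$ be the least positive probability of a type profile. At a profile that occurs and has $\Lambda\ge\kappa_0$, some platform has $\lambda_i\ge\kappa_0/n$. Lowering its rate cannot raise its sampling cost, so its optimality implies

$$\mathbb E[h_M'\mid t_i]\le\mathbb E[m_i\mid t_i]\le B:=(1+nU)n^2/\kappa_0^2.$$

Hence $h_M'\le B/p$ at every load that occurs. This bound does not depend on $M$.

For $M>\max\{1,B/p\}$, the functions $h_M$ and $h$ therefore agree at all those loads. Since $h\ge h_M$ everywhere, the same strategies form an equilibrium of the original game. ∎

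## Appendix F: The Remaining Case of Theorem III.4(b)

Let $n=2$, $\kappa=\varphi<s$ and $y_i=\kappa_0x_i$. Then $C_i(y_i)\le C_i(sx_i)$. By (9), it suffices to prove

$$(1-\varepsilon)\big[\tau_1(y_1)+\tau_2(y_2)\big]\le\varphi\Big(\frac1{x_1}+\frac1{x_2}\Big).\tag{17}$$

Tangents lie below a convex function, so the bracket is at most $F(y_1,y_1+\lambda_2)+F(y_2,y_2+\lambda_1)$.

For a fixed own rate $y$, we have $2w=\Lambda-1+\sqrt{(\Lambda-1)^2+4y}$. Thus $F$ is convex and increasing in the others' load. The maximum over $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2\le\varphi$ is therefore attained, after relabeling, at $(\lambda_1,\lambda_2)=(0,\varphi)$.

We have $F(y_2,y_2)=1+1/y_2$. Since $w\ge\Lambda-1$ and $\varphi-1=1/\varphi$,

$$F(y_1,y_1+\varphi)\le1+\frac\varphi{y_1}+\frac1{y_1+1/\varphi}\le1+\frac\varphi{y_1}+\frac1{4y_1}+\frac\varphi4.$$

So the right side of (17) minus the left side is at least

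$$\frac3{4\varphi x_1}+\frac1{x_2}-2-\frac\varphi4\ \ge\ \Big(1+\sqrt{\tfrac3{4\varphi}}\Big)^2-2-\frac\varphi4\ >\ 0,$$

by Cauchy–Schwarz and $x_1+x_2\le1$. ∎

## Appendix G: Proof of Lemma IV.1

Since $\sum_ix_i\le1$,

$$\sum_i\Big(\frac1{x_i}+d_ix_i\Big)\ge\sum_i\Big[\frac1{x_i}+(d_i+\sigma^2n^2)x_i-\sigma^2n\Big]\ge\sum_i\Big[2\sqrt{d_i+\sigma^2n^2}-\sigma^2n\Big].$$

It remains to show, for $d\ge0$, that

$$g(\gamma d)+(\beta+\rho\sigma^2)n\le2\rho\sqrt{d+\sigma^2n^2}.$$

Suppose that $\gamma d\ge n^2$. By the second condition in (15), the left side is at most $2\sqrt{\gamma d}+2\sigma n\sqrt{\rho^2-\gamma}$. Cauchy–Schwarz then gives the claim.

At $d=0$, the claim is the first condition in (15). On $[0,n^2/\gamma]$ the left side is affine and the right side is concave, so the two endpoints suffice. ∎

## References

[1] S. Hao and L. Duan, "Regulating competition in age of information under network externalities," arXiv:1904.01841, 2019.

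[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, 2019.

[4] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, 2019; arXiv:1608.08622.

[5] M. Moltafet, M. Leinonen, and M. Codreanu, "On the age of information in multi-source queueing models," arXiv:1911.07029, 2019.

[6] K. Saurav and R. Vaze, "Game of ages," arXiv:2001.04427, 2020.

[7] S. Tyagi, S. Gopal, R. Chaturvedi, and S. K. Kaul, "Spectrum sharing for information freshness: A repeated games perspective," arXiv:2309.10909, 2023.

[8] M. Zhang, A. Arafa, E. Wei, and R. A. Berry, "Optimal and quantized mechanism design for fresh data acquisition," arXiv:2006.15751, 2020.

[9] S. Shenker, "Making greed work in networks: A game-theoretic analysis of switch service disciplines," *IEEE/ACM Trans. Netw.*, 1995.

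[10] G. Christodoulou, E. Koutsoupias, and A. Nanavati, "Coordination mechanisms," *ICALP*, 2004.

[11] B. Holmström, "Moral hazard in teams," *Bell J. Econ.*, 1982.

[12] K. Segerson, "Uncertainty and incentives for nonpoint pollution control," *J. Environ. Econ. Manage.*, 1988.

[13] Y. Gai, H. Liu, and B. Krishnamachari, "A packet dropping mechanism for efficient operation of M/M/1 queues with selfish users," arXiv:1106.3858, 2011.

[14] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *J. Econ. Theory*, 2015.

[15] M. Blanchard and P. Jaillet, "Near-optimal mechanisms for resource allocation without monetary transfers," arXiv:2408.10066, 2024.
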